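# The Price of State Aggregation in Performance Forecasting Under Reversible Markovian Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to reduce network telemetry is to report, in each slot, only which of $k$ classes contains the state. Mostafavi, Egger, Dán and Gross found numerically that even aggregation of this kind lowers predictability, and asked whether uneven aggregation does better. We determine how much better it can do in the worst case. The state is a known finite reversible Markov chain, the performance metric takes $q$ values, and the forecaster sees all past labels. The loss is the mean-square total variation distance from the full-state forecast. Let $L$ be the lead time, let $G\ge2$ bound the expected number of visits to the starting state within $L$ slots, and put $N=L/G$. For fixed $k,q\ge2$ and large $N$, the worst-case loss of the best aggregation is $N^{-(k-1)/(k+q-2)}$ up to powers of $\ln N$, with no restriction on the number of states. If one aggregation must serve all lead times in $[L,2L]$, the loss is $\exp(-\Theta(\sqrt{\ln N}))$, so no polynomial rate is possible. If labels may be randomized, both results hold over all reversible chains with $N=L/2$. The lower bounds come from a multiscale random walk. The upper bounds round the forecast along minimum cuts of the chain.

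## I. Introduction

Time-critical network services need advance warning of packet loss and missed deadlines. Such warnings are computed from state reports, which compete with the traffic they protect. A designer therefore needs to know how much forecast quality a given report size can buy.

Mostafavi, Egger, Dán and Gross [1] measure predictability by the total variation (TV) distance between the forecast and marginal distributions of a performance metric driven by a reversible Markov chain. They model cheap monitoring by a fixed map from states to labels. Their experiments merge neighboring queue lengths evenly and show a loss of predictability. They leave the potential of uneven aggregation open [1, Sec. V-B].

Their definition lets the forecaster use every past label, but their calculation [1, Lemma 3] uses only the latest one. The difference can be large. If a Geo/Geo/1/K queue reports its length modulo 3, the label history reveals the length exactly. This raises the question of whether a few labels suffice for every reversible chain, including chains with many states and long jumps.

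We show that they do, provided the chain does not keep revisiting the same states, and we find the rate. Below, $k$ and $q$ are fixed, the loss is mean-square TV distance, and $N$ is the lead time divided by the bound on repeat visits.

- **Lower bound.** We construct reversible systems on which every $k$-label aggregation loses $N^{-(k-1)/(k+q-2)}$, up to logarithmic factors, even with an infinite label history.
- **Matching aggregation.** Every reversible system obeying the visit bound has a deterministic aggregation attaining this rate, up to logarithmic factors (Theorem 1).
- **Uncertain lead time.** If the monitor knows the lead time only within a factor of two, the optimal worst-case loss is $\exp(-\Theta(\sqrt{\ln N}))$ (Theorem 2).
- **Necessity of the assumptions.** The worst-case loss does not tend to zero if the history, the visit bound or reversibility is dropped (Proposition 2). Randomized labels make the visit bound unnecessary (Corollary 1).

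Section II reviews earlier work and Section III defines the problem. Section IV contains the results, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Works

Earlier work can be grouped by what the monitor and the forecaster are allowed to remember.

In Markov aggregation the monitor is a fixed map; see the survey [2]. Geiger and Temmel [3] study maps whose label history preserves the entropy rate of the chain. They show that the number of labels must then be at least the minimum out-degree. The modulo-3 map is a lossless aggregation of their kind. We consider a fixed number of labels and arbitrary degrees, where exact recovery is generally impossible. Recent work on forecastability records that compressing observations cannot help, with equality for sufficient statistics [4]. Our results quantify the loss.

In zero-delay coding and remote tracking [5], [6], the encoder has memory and a clock. It can then spread a long message over several slots. The monitor of [1] has neither.

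Probabilistic packet marking is closest in technique. It conveys a congestion price [7], or the digits of a path identifier [8], through the frequencies of marks. The frequencies of $w$ symbols from a $k$-letter alphabet carry about $\frac{k-1}{2}\log w$ bits [9], [10]. Cantor-type codes, which protect leading digits more than trailing ones, are known from analog coding [11]. We use these ideas. Their basic guarantees concern a message that stays fixed during transmission, whereas our message moves with an arbitrary reversible chain.

We also use the forward–backward martingale method [12], the level-set argument behind Cheeger inequalities [13], and tilted transition operators [14]. To our knowledge, the two minimax rates and the minimum-cut estimate in Lemma 3 are new.

## III. System Model and Problem Formulation

### A. Notations

| Symbol | Meaning |
|---|---|
| $X_n,\ P,\ \pi$ | State, transition matrix, stationary distribution |
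| $Z_n,\ r_x$ | Performance in $\{1,\dots,q\}$ and its law in state $x$ |
| $O_n=\phi(X_n)$ | Label in $\{1,\dots,k\}$ |
| $L,\ G,\ N=L/G$ | Lead time, visit bound, effective lead time |
| $d,\ \kappa$ | $k-1$ and $(k-1)/(k+q-2)$ |

Inner products and norms of functions are taken in $L^2(\pi)$. Positive constants $c,C$ may change between lines and depend only on $k$ and $q$. In Lemma 1, Proposition 1 and their proofs, they depend only on $k$.

### B. Markovian Model of System State

As in [1], a *system* consists of a finite, irreducible, aperiodic, reversible chain on $\mathcal X$ and performance laws $r_x$. Given the states, $Z_n$ is drawn from $r_{X_n}$. The chain is stationary and indexed by $n\in\mathbb Z$.

For $G\ge2$, let $\mathcal S(q,L,G)$ be the class of systems satisfying

$$\max_x\sum_{t=0}^{L}P^t(x,x)\le G. \tag{1}$$

Such a chain visits, on average, at least $N=L/G$ distinct states during the lead time.

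### C. Predictability Model and Definitions

The full-state and aggregated forecasts at lead time $t$ are

$$F_t(x,z)=\sum_yP^t(x,y)r_y(z),\qquad F_t^\phi(z)=\mathbb E\big[F_t(X_0,z)\mid (O_n)_{n\le0}\big].$$

Their TV distances from the marginal law of $Z_t$ are the predictabilities $D(t)$ and $D^\phi(t)$ in the sense of [1].

**Definition 1.** The *loss* of an aggregation $\phi$ is

$$\Lambda(\phi,t)=\mathbb E\,\big\|F_t(X_0,\cdot)-F_t^\phi\big\|_{\rm TV}^2 .$$

The minimax losses for one lead time and for a range of lead times are

$$\Lambda^*=\sup_{\mathcal S(q,L,G)}\ \min_\phi\ \Lambda(\phi,L),\qquad \Lambda^{**}=\sup_{\mathcal S(q,L,G)}\ \min_\phi\ \max_{L\le t\le2L}\Lambda(\phi,t).$$

The minimum is over maps with at most $k$ labels. The map may depend on the system and on $L$.

The triangle inequality gives $\mathbb E(D(t)-D^\phi(t))^2\le\Lambda(\phi,t)$. Since conditional expectation minimizes squared error, any estimators $\hat u_z$ computed from the labels satisfy

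$$\Lambda(\phi,t)\le q\sum_{z<q}\mathbb E\big(F_t(X_0,z)-\hat u_z\big)^2. \tag{2}$$

## IV. Predictability Analysis

A rough count suggests the exponent. In $w$ slots the forecast moves by about $\delta=\sqrt{w/L}$. The label frequencies in that window distinguish about $(w/G)^{d/2}$ messages, and describing a forecast to accuracy $\delta$ takes $\delta^{-(q-1)}$ messages. Equating the two gives $\delta^2=N^{-\kappa}$.

This count proves neither bound. A lower bound must also exclude schemes that accumulate increments, as the modulo-3 map does. An upper bound must cope with a message that changes while it is being sent.

### A. A Chain That Is Hard to Monitor

We defeat accumulation by letting the state jump on every scale. Take integers $\nu,m\ge1$ with

$$2^m\ge40\nu m,\qquad 4^m\le mN. \tag{3}$$

The state is $(\theta,\xi)$, where $\theta$ lies in the discrete torus $\mathbb T=(2^{-m}\mathbb Z/\mathbb Z)^\nu$ and $\xi\in\{1,\dots,L\}$. Each slot is independently *active* with probability $2/G$. Nothing changes in an inactive slot. In an active slot, $\xi$ is redrawn uniformly and at most one of the following jumps occurs.

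- For $0\le j<m$, a *$j$-jump* has probability $p_j=4^j/(40mN)$. It draws a uniform shift $\sigma\in\mathbb T$, partitions $\mathbb T$ into the dyadic cubes of side $2^{-j}$ translated by $\sigma$, and redraws $\theta$ uniformly within its cube.
- For $1\le i\le\nu$, a jump of probability $1/(2N)$ redraws $\theta_i,\dots,\theta_\nu$ uniformly.

By (3), the total jump probability $p$ satisfies

$$\frac{4^m}{160mN}\le p\le\frac{4^m}{mN}\le1. \tag{4}$$

The transition matrix is symmetric and positive. For $t\ge1$ we have $P^t(x,x)\le(1-2/G)^t+1/L$, so the sum in (1) is at most $G/2+1\le G$.

Let $h_i=\cos2\pi\theta_i$. A $j$-jump adds a symmetric increment that is independent of $\theta$ and has coordinates of size at most $2^{-j}$. In expectation it therefore multiplies every $h_i$ by the same number in $[1-2\pi^24^{-j},1]$. Summing over all jumps gives

$$Ph_i=\lambda_ih_i,\qquad \lambda_i=1-\frac{i+\epsilon_0}{L}, \tag{5}$$

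where $\epsilon_0\in[0,1]$ does not depend on $i$.

**Lemma 1.** There is $C_0=C_0(k)$ such that, if (3) holds and $4^m\ge C_0(mN)^{d/(d+\nu)}$, then every $k$-label aggregation and all estimators $\hat h_i$ based on $(O_n)_{n\le0}$ satisfy

$$\mathbb E\max_i\big(|h_i(X_0)|-\hat h_i\big)^2\ge c\,(\nu m)^{-5}4^{-m}.$$

*Proof:* See Appendix A.

### B. An Aggregation Built from Minimum Cuts

Now fix any system in $\mathcal S(q,L,G)$. To avoid negative eigenvalues, we use every second past slot. The process $W_t=X_{-2t}$ is a stationary reversible chain whose kernel $Q=P^2$ has spectrum in $[0,1]$. Put $\mathcal E(u)=\langle u,(I-Q)u\rangle$. Since $\lambda^{2t}(1-\lambda^2)\le1/t$ on $[-1,1]$,

$$\mathcal E\big(F_t(\cdot,z)\big)\le1/L\qquad(t\ge L). \tag{6}$$

The following maximal inequality is known [12]. We include its short proof.

**Lemma 2.** For every $u$ and $T$, $\ \mathbb E\max_{0\le t\le T}(u(W_t)-u(W_0))^2\le25\,T\,\mathcal E(u)$.

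*Proof:* Let $v=(I+Q)^{-1}u$. Then

$$u(W_t)-u(W_{t-1})=[v(W_t)-Qv(W_{t-1})]-[v(W_{t-1})-Qv(W_t)].$$

The brackets are martingale differences in forward and reversed time, respectively. Each has second moment $\langle u,(I-Q)(I+Q)^{-1}u\rangle\le\mathcal E(u)$. By Doob's inequality, the maximal partial sum of the first has $L^2$ norm at most $2\sqrt{T\mathcal E(u)}$. A partial sum of the second is the full sum minus a reversed partial sum, which gives $3\sqrt{T\mathcal E(u)}$. ∎

We will encode the digits of the forecast in label frequencies. The obstacle is that the chain may hover at a rounding threshold, so that a leading digit flickers and corrupts the message. For a randomly placed threshold, the direct bound on the probability of this event is of order $\delta$, and we need $\delta^2$. We therefore replace thresholds by minimum cuts.

Fix integers $w,J\ge1$ and put $T=3wJ$. For $0\le i<J$, *block* $i$ consists of the times $(3i+1)w,\dots,(3i+2)w$. A set $A\subseteq\mathcal X$ *splits* a block if $W$ visits both $A$ and $A^c$ during it. Let $\operatorname{cut}(A)$ be the probability of this event.

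**Lemma 3 (Minimum cuts do not flicker).** Let $H_0,H_1\subseteq\mathcal X$ be disjoint, and let $A$ minimize $\operatorname{cut}(A)$ subject to $H_0\subseteq A\subseteq H_1^c$. For $0<\gamma\le1$,

$$\Pr\big(A\text{ splits at least }\gamma J\text{ blocks, and }(W_t)_{0\le t\le T}\text{ misses }H_0\text{ or misses }H_1\big)\le2e^{-\gamma^2J/12800}.$$

*Proof:* See Appendix B.

Thus persistent flicker is exponentially unlikely unless the chain travels all the way between $H_0$ and $H_1$. Lemma 2 controls such travel. Together they give the following tracking bound.

**Proposition 1.** Let $N\ge3$, and let $u_1,\dots,u_\nu:\mathcal X\to[0,1]$ satisfy $\mathcal E(u_i)\le1/L$. Take integers $b\ge2$ and $m\ge1$ with $\max(\nu,b^m)\le N$, and put $s=\lceil(b+2)^{\nu/d}\rceil$. There are a $k$-label aggregation and estimators $\hat u_i$ based on its history such that

$$\mathbb E\max_i\big(u_i(X_0)-\hat u_i\big)^2\le C\left(b^{-2m}+\frac{b^4\nu^3m^4(\ln N)^3s^{2m}}{N}\right).$$

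*Proof:* See Appendix C.

### C. Aggregation Impact at a Known Lead Time

**Theorem 1.** Fix $k,q\ge2$. For all $G\ge2$ and $N=L/G\ge N_0(k,q)$,

$$c\,(\ln N)^{-6}\,N^{-\frac{k-1}{k+q-2}}\ \le\ \Lambda^*\ \le\ C\,(\ln N)^{4k+3}\,N^{-\frac{k-1}{k+q-2}}.$$

For $q=2$, the same bounds hold when the loss is replaced by $\mathbb E(D(L)-D^\phi(L))^2$.

*Proof:* Put $\nu=q-1$, so that $\kappa=d/(d+\nu)$.

*Lower bound.* Let $m$ be the least positive integer with $4^m\ge C_0(mN)^\kappa$. For large $N$ we have $m=\Theta(\ln N)$ and $4^m\le4C_0(mN)^\kappa$, and (3) holds. On the chain of Section IV-A, set

$$r_x(i)=\frac1q+\frac{h_i(x)}{q\nu}\qquad(i<q),$$

and give the remaining nonnegative mass to $q$. By (5), $F_L(x,i)=1/q+\lambda_i^Lh_i(x)/(q\nu)$, where $\lambda_i^L\ge e^{-2q}$. The estimators

$$\hat h_i=q\nu\lambda_i^{-L}\,\big|F_L^\phi(i)-1/q\big|$$

differ from $|h_i(X_0)|$ by at most $C\|F_L(X_0,\cdot)-F_L^\phi\|_{\rm TV}$. Lemma 1 gives

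$$\Lambda(\phi,L)\ge cm^{-5}4^{-m}\ge c(\ln N)^{-6}N^{-\kappa}.$$

For $q=2$ we have exactly $|h_1|-\hat h_1=2\lambda_1^{-L}(D(L)-D^\phi(L))$, so this lower bound also applies to the predictability error.

*Upper bound.* By (6), Proposition 1 applies to $u_i=F_L(\cdot,i)$. Take $a=\lceil\ln N\rceil$ and $b=a^d$, and let $m$ be the largest integer with $a^{2(d+\nu)m}\le N$. For large $N$ we have $1\le m\le a$ and $s\le a^\nu(1+C/a)$. Hence

$$s^{2m}\le Ca^{2\nu m}\le CN^{1-\kappa},\qquad b^{-2m}\le a^{2d}N^{-\kappa}.$$

The tracking error is at most $Ca^{4d+7}N^{-\kappa}$, and (2) completes the proof. ∎

For a binary metric such as packet loss, the exponent is $1-1/k$. It approaches 1 as labels are added, but no fixed number of labels reaches it.

### D. Uncertain Lead Time Impact

An observation delay of $\Delta$ slots turns lead time $L$ into $L+\Delta$ [1, Lemma 2]. Thus $\Lambda^{**}$ also describes a monitor designed without knowing a delay $\Delta\in[0,L]$ that the forecaster does know.

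**Theorem 2.** Fix $k,q\ge2$. For all $G\ge2$ and $N=L/G\ge N_0(k,q)$,

$$e^{-C\sqrt{\ln N}}\le\Lambda^{**}\le e^{-c\sqrt{\ln N}}.$$

*Proof:* *Lower bound.* Take $\nu=\lceil\sqrt{\ln N}\rceil$ and $m=d\nu$. Since $(mN)^{d/(d+\nu)}\le me^m$, the hypotheses of Lemma 1 hold for large $N$. Use two performance values, with $r_x(1)=\frac12+\frac1{2\nu}\sum_ih_i(x)$.

Put $\tau=\lfloor L/\nu\rfloor$ and $z_i=\lambda_i^\tau$. For $0\le l<\nu$,

$$F_{L+l\tau}(x,1)-\frac12=\frac1{2\nu}\sum_i\lambda_i^L\,z_i^l\,h_i(x). \tag{7}$$

By (5), $\lambda_i^L\ge e^{-2(\nu+1)}$ and $z_i\in[e^{-4},1]$. The mean value theorem gives $|z_i-z_j|\ge e^{-4}|i-j|/(2\nu)$. The absolute values of the coefficients of the polynomial $\prod_{j\ne i}(z-z_j)/(z_i-z_j)$ therefore sum to at most

$$\frac{(4e^4\nu)^{\nu-1}}{(i-1)!\,(\nu-i)!}\le C^\nu .$$

So each $h_i$ is a linear combination of the left sides of (7), with coefficients of total size at most $C^\nu$. Substitute the aggregated forecasts into this combination and take absolute values to obtain $\hat h_i$. Lemma 1 yields

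$$c(\nu m)^{-5}4^{-m}\le C^\nu\max_{L\le t\le2L}\Lambda(\phi,t),$$

which proves the lower bound.

*Upper bound.* Let $R=\lfloor c_1\sqrt{\ln N}\rfloor$ and $\tau=2\lfloor L/(4R)\rfloor$, so that $L/(4R)\le\tau\le L/(2R)$. Define

$$\Gamma=\{L+\iota+l\tau:\ \iota\in\{0,1\},\ 0\le l\le5R\}.$$

For each integer $t\in[L,2L]$, the set $\Gamma$ contains nodes $t_j=t_0+j\tau$, $0\le j<R$, that have the parity of $t$ and satisfy $t_0\le t<t_0+\tau$. The Lagrange weights $a_j$ for interpolation at $t$ obey $|a_j|\le\binom{R-1}{j}$. For $\lambda=e^{-\beta}\in(0,1]$, the interpolation remainder gives

$$\Big|\lambda^t-\sum_ja_j\lambda^{t_j}\Big|\le\frac{\beta^Re^{-\beta L}}{R!}(R\tau)^R\le2^{-R}.$$

By parity, the bound holds for all $\lambda\in[-1,1]$. The spectral theorem then gives $\|F_t(\cdot,z)-\sum_ja_jF_{t_j}(\cdot,z)\|\le2^{-R}$.

Apply Proposition 1 to the $\nu\le12Rq$ functions $F_{t'}(\cdot,z)$ with $t'\in\Gamma$ and $z<q$, taking $m=1$ and $b=4^R$. If $c_1$ is small, then $b^4\nu^3s^2\le e^{CR^2}\le\sqrt N$. The mean-square tracking error is therefore at most $C16^{-R}$.

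Interpolating the estimates recovers $F_t(X_0,z)$ with root-mean-square error at most $2^{-R}+C2^R4^{-R}$. By (2), $\Lambda(\phi,t)\le C4^{-R}$ for every $t\in[L,2L]$. ∎

**Corollary 1 (Randomized labels).** Suppose each label may be drawn afresh from a fixed law that depends only on the current state. Then Theorems 1 and 2 hold with $N=L/2$ and with the supremum taken over all reversible systems.

*Proof:* For the upper bounds, adjoin to the state a coordinate that is redrawn uniformly from $\{1,\dots,L\}$ in every slot. The enlarged chain is reversible and satisfies (1) with $G=2$. A deterministic aggregation of it is a randomized aggregation of the original chain.

For the lower bounds, take $G=2$, so that every slot is active. The labels since the last jump are still i.i.d. given $\theta$, and Appendix A applies unchanged. ∎

## V. Examples

### A. Necessity of the Assumptions

**Proposition 2.** Let $q=2$, $k\ge2$ and $L\ge2$. In each setting below, there is an example on which every deterministic $k$-label aggregation has loss at least $1/(64k^2(k+1))$.

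1. The chain is reversible and satisfies (1) with $G=2$, but the forecast uses only the latest label.
2. The chain is reversible and the whole history is used, but (1) is not imposed.
3. The chain satisfies (1) with $G=2$ and the whole history is used, but reversibility is not imposed.

*Proof:* Let $\theta$ be uniform on $\{0,1/k,\dots,1\}$. Let $\xi$ be redrawn uniformly from $\{1,\dots,L\}$ in every slot.

For 1), use the state $(\theta,\xi)$, redraw $\theta$ with probability $1/L$ per slot, and set $r_x(1)=\theta$. The forecast $F_L(X_0,1)$ takes $k+1$ equally likely values that are at least $1/(4k)$ apart. A forecast with only $k$ values misses one of them by at least $1/(8k)$.

For 2), remove $\xi$. Two states must share a label. Exchanging them preserves both the chain and the labels, so they are equally likely given any history. Their forecasts differ by at least $1/(4k)$, which gives the bound.

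For 3), let $X_n=(\theta_n,\dots,\theta_{n-L},\xi_n)$ with independent entries, and set $r_{X_n}(1)=\theta_{n-L}$. Then $F_L(X_0,1)=\theta_0$. Given all states before time 0, this value is uniform, while the aggregated forecast has at most $k$ possible values. The argument for 1) applies. ∎

Part 1 covers every forecast computed as in [1, Lemma 3]. Optimizing the partition alone therefore cannot make the worst-case loss of that method vanish.

### B. Queue and Random Walk Models

For a single Geo/Geo/1/K queue, $\phi(x)=x\bmod3$ has zero loss at every lead time. The labels determine all increments, and $X_0=\max_{t\ge0}(X_0-X_{-t})$ almost surely. Special chains can thus be much easier than the worst case.

Next, take $M\ge3$ independent copies of the $K$-level channel-quality walk of [1], with holding probability $p\in[1/2,1)$. The cosine expansion for one copy bounds its return probability at time $t\ge1$ by

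$$\frac1K\Big(1+2\sum_{j\ge1}e^{-2(1-p)j^2t/K^2}\Big)\le\frac1K+\frac{C_p}{\sqrt t}.$$

Hence, for $L\le K^M$, the joint chain satisfies (1) with $G$ depending only on $p$ and $M$. Consider any binary performance event, such as a missed end-to-end deadline. By Theorem 1, one deterministic bit per slot, computed from the joint state, gives loss $O(L^{-1/2}\ln^{11}L)$. Two bits give $O(L^{-3/4}\ln^{19}L)$. Both bounds are uniform in $K$.

## VI. Conclusions

We determined the worst-case cost of state aggregation in the reversible model of [1], for fixed label and performance alphabets under mean-square TV loss. With the label history and a known lead time, the cost decays as a power of the effective lead time, with exponent $(k-1)/(k+q-2)$. A factor-two uncertainty in the lead time slows the decay to $\exp(-\Theta(\sqrt{\ln N}))$.

These results are asymptotic. The aggregations require knowledge of the model, and we make no claim about their computational cost or their performance at short lead times. The exact logarithmic factor in Theorem 1, the constant in the exponent of Theorem 2, and the sharp exponent for unsquared TV loss remain open.

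## Appendix A: Proof of Lemma 1

We use the following bound from universal coding [9]. For all $\ell\ge1$,

$$\sum_{v\in\{1,\dots,k\}^\ell}\ \sup_\psi\prod_{t=1}^\ell\psi(v_t)\le C\ell^{d/2}, \tag{8}$$

where $\psi$ ranges over probability distributions on $k$ letters. We show that an accurate estimator would identify $\theta$ from too few labels.

**Step 1: The last jump.** Consider the last jump at or before slot 0, and let $\theta$ be the position after it. Let $\ell$ count the active slots from that jump through slot 0, and let $V$ be the word of their labels. The length $\ell$ is geometric with parameter $p$. Given $(\theta,\ell)$, the letters of $V$ are i.i.d. with the law of $\phi(\theta,\xi)$.

Condition on this jump being a $j$-jump, and call its shift $\sigma$. Then $\theta,\sigma,\ell$ are independent, and $\theta$ and $\sigma$ are uniform. In particular, the law of $(\theta,\sigma,V)$ is the same for every $j$. Under this common law, let $B_j$ be the $\sigma$-translated dyadic cube of side $2^{-j}$ containing $\theta$. Thus

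$$\mathbb T=B_0\supset B_1\supset\dots\supset B_m=\{\theta\}.$$

Let $\Lambda_j$ be the expectation in the lemma, conditioned on a $j$-jump. Given $(\sigma,B_j,V)$, the position $\theta$ is independent of the earlier states and of the times of the active slots. Averaging $\hat h$ over those variables gives a function $\hat h^{(j)}$ of $(\sigma,B_j,V)$. By Jensen's inequality, its error

$$\Delta_j=\max_i\big||h_i(\theta)|-\hat h_i^{(j)}\big|$$

satisfies $\mathbb E\Delta_j^2\le\Lambda_j$ under the common law.

**Step 2: Recovering the next cube.** Put $\epsilon=1/(40\nu m)$, so that $\epsilon\ge2^{-m}$ by (3). Reveal the vector of quarter circles $\omega=(\lfloor4\theta_i\rfloor)_{i\le\nu}$. Among the points $\theta'\in\mathbb T$ with this vector, choose one minimizing $\max_i\big||h_i(\theta')|-\hat h_i^{(j)}\big|$. Guess that $B_{j+1}$ is the translated cube of side $2^{-j-1}$ containing $\theta'$.

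Let $y_i,y_i'\in[0,1/4]$ be the distances of $\theta_i,\theta_i'$ from $\{0,1/2\}$ on the circle. Then

$$2\Delta_j\ge|\cos2\pi y_i-\cos2\pi y_i'|=2\sin\big(\pi(y_i+y_i')\big)\sin\big(\pi|y_i-y_i'|\big)\ge8y_i|\theta_i-\theta_i'|.$$

The guess is therefore correct unless one of the following occurs.

- Some $y_i<\epsilon$. This has probability at most $6\nu\epsilon$.
- Some point of $\mathbb T$ within sup-distance $\epsilon2^{-j-1}$ of $\theta$ lies outside $B_{j+1}$. This has probability at most $2\nu\epsilon$.
- $\Delta_j>\epsilon^22^{-j}$. This has probability at most $4^j\Lambda_j/\epsilon^4$.

Suppose that $\Lambda_j\le\epsilon^54^{-j}$ for every $j$. Apply the $m$ guessing rules in succession, starting from $B_0$. They recover $\theta$ from $(\sigma,\omega,V)$ with probability at least $1-9\nu m\epsilon>3/4$.

**Step 3: Counting.** There are $2^{m\nu}$ equally likely positions and at most $4^\nu$ values of $\omega$. Given $\sigma$ and $\ell$, (8) bounds the success probability of any rule by $C4^\nu2^{-m\nu}\ell^{d/2}$. Using $\mathbb E\ell^{d/2}\le Cp^{-d/2}$ and (4), the overall success probability is at most

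$$C_1\,4^\nu(mN)^{d/2}\,2^{-m(d+\nu)}\le C_1\,4^\nu\,C_0^{-(d+\nu)/2},$$

where $C_1=C_1(k)\ge1$. With $C_0=64C_1^2$, this is at most $1/2$, a contradiction.

Hence $\Lambda_j>\epsilon^54^{-j}$ for some $j$. The last jump is a $j$-jump with probability $p_j/p\ge4^{j-m}/40$. The unconditional error is therefore at least $\epsilon^54^{-m}/40$. ∎

## Appendix B: Proof of Lemma 3

By the symmetry between $A$ and $A^c$, it suffices to treat paths that miss $H=H_1$. Let $\mathcal W=\{W_0,\dots,W_w\}$, and let $\chi$ indicate that $A$ splits $\mathcal W$.

**Step 1: A consequence of minimality.** If $S\cap H=\emptyset$, then $A\cup S$ is an admissible competitor. It splits $\mathcal W$ only if $S$ does, or if $\chi=1$ and $\mathcal W\not\subseteq S$. Since $\operatorname{cut}(A)\le\operatorname{cut}(A\cup S)$,

$$\Pr(\chi=1,\ \mathcal W\subseteq S)\le\operatorname{cut}(S).$$

Let $f\ge0$ vanish on $H$. Taking $S=\{f^2>y\}$ and integrating over $y>0$ gives

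$$\mathbb E\big[\chi\min_{\mathcal W}f^2\big]\le\mathbb E\big[\max_{\mathcal W}f^2-\min_{\mathcal W}f^2\big].$$

Put $\Omega=\max_{t\le w}|f(W_t)-f(W_0)|$ and $\delta=\sqrt{w\mathcal E(f)}$. The difference on the right is at most $4f(W_0)\Omega+\Omega^2$, and $\mathbb E\Omega^2\le25\delta^2$ by Lemma 2. Since $f(W_0)f(W_w)\le\max_{\mathcal W}f^2$,

$$\mathbb E[\chi f(W_0)f(W_w)]\le2\,\mathbb E\big[\max_{\mathcal W}f^2-\min_{\mathcal W}f^2\big]\le40\|f\|\delta+50\delta^2. \tag{9}$$

**Step 2: An operator bound.** For $0<\beta\le1$, define

$$Q_H=\mathbf 1_{H^c}Q\mathbf 1_{H^c},\qquad \mathsf Kf(x)=\mathbb E[\chi f(W_w)\mid W_0=x],\qquad \mathsf B=Q_H^w(Q^w+\beta\mathsf K)Q_H^w.$$

Splitting is invariant under time reversal, so $\mathsf K$ and $\mathsf B$ are self-adjoint. The entries of $\mathsf B$ are nonnegative. Hence $\|\mathsf B\|=\langle v,\mathsf Bv\rangle$ for some $v\ge0$ with $\|v\|=1$.

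The function $f=Q_H^wv$ is nonnegative and vanishes on $H$, so $\mathcal E(f)=\langle f,(I-Q_H)f\rangle$. The spectrum of $Q_H$ lies in $[0,1]$, where $\lambda^{2w}(1+2w(1-\lambda))\le1$. Therefore $\|f\|^2+2\delta^2\le1$. By (9),

$$\|\mathsf B\|\le\|f\|^2+\beta(40\delta+50\delta^2)\le1-2\delta^2+80\beta\delta\le1+800\beta^2.$$

**Step 3: The tail bound.** Let $J_A$ be the number of split blocks. Dropping the requirement to avoid $H$ inside the blocks gives

$$\mathbb E\big[(1+\beta)^{J_A}\mathbf 1\{(W_t)_{0\le t\le T}\text{ misses }H\}\big]\le\langle\mathbf 1,\mathsf B^J\mathbf 1\rangle\le e^{800\beta^2J}.$$

Markov's inequality with $\beta=\gamma/3200$ and $\ln(1+\beta)\ge\beta/2$ gives the bound $e^{-\gamma^2J/12800}$. Adding the symmetric case proves the lemma. ∎

## Appendix C: Proof of Proposition 1

For a sufficiently large absolute constant $C_2$, set

$$\eta=\frac1{9d(m+1)s^m},\qquad U=\lceil2G\rceil\lceil2\log_2N\rceil,\qquad \gamma=\frac1{2\nu m},$$

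$$w=\lceil C_2U\eta^{-2}\ln N\rceil,\qquad J=\lceil C_2\nu^2m^2\ln N\rceil.$$

Then

$$T=3wJ\le CG\nu^2m^4(\ln N)^3s^{2m}. \tag{10}$$

If $2T>L$, the claimed bound exceeds 1 for a suitable $C$. We may thus assume $2T\le L$. Since $w\ge G$, this also gives $J\le N$.

**Step 1: Digits.** For $1\le i\le\nu$, $1\le j\le m$ and $1\le l\le b^j$, let $A_{ijl}$ be the cut of Lemma 3 for

$$H_0=\{b^ju_i\le l-1/b\},\qquad H_1=\{b^ju_i\ge l\}.$$

Put $Y_{ij}(x)=\#\{l:x\notin A_{ijl}\}$ and $Y_{i0}=0$. For $j\ge1$ we have $-1<Y_{ij}-b^ju_i<1/b$. The digits $y_{ij}=Y_{ij}-bY_{i,j-1}$ therefore lie in $\{-1,\dots,b\}$. For $0\le j\le m$ they satisfy

$$\Big|u_i-\sum_{j'\le j}y_{ij'}b^{-j'}\Big|\le b^{-j}. \tag{11}$$

At each depth $j$, the vector $(y_{ij})_i$ takes at most $(b+2)^\nu\le s^d$ values.

**Step 2: Labels.** Start with the cube $[0,1/d]^d$. Divide it into $s^d$ equal cubes and shrink each about its center by the factor $m/(m+1)$. Assign distinct children to the vectors in $\{-1,\dots,b\}^\nu$, discard the others, and repeat to depth $m$. At every depth, siblings are separated in sup norm by at least $1/(e\,d(m+1)s^m)\ge3\eta$.

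The digits of $x$ select a cube of depth $m$. Call its center $\psi(x)$. Independently for each $x$, draw the label $\phi(x)$ once, giving labels $1,\dots,d$ the probabilities $\psi(x)$ and label $k$ the remainder. We bound the error averaged over this draw, so some deterministic $\phi$ attains the bound.

**Step 3: The estimator.** In each block, compute the empirical frequencies of labels $1,\dots,d$. Descend through the cubes, always choosing the child nearest to this vector in sup norm. The resulting digits $\hat y_{ij}$ give the block estimate $\sum_j\hat y_{ij}b^{-j}$. Let $\hat u_i$ be the median of the $J$ block estimates, clipped to $[0,1]$.

**Step 4: Three exceptional events.** Each of the following has probability at most $C/N$.

*(a) Some state occurs at least $2U$ times among $W_0,\dots,W_T$.* By (1), a chain started at $x$ visits $x$ more than $\lceil2G\rceil$ times within $T$ steps with probability at most $1/2$. By the strong Markov property, it visits $x$ more than $U$ times with probability at most $N^{-2}$. Event (a) produces at least $U$ times $t$ such that the state $W_t$ occurs more than $U$ times in $[t,T]$. Its probability is thus at most $(T+1)N^{-2}/U\le1/N$.

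*(b) Event (a) does not occur, but some block frequency differs from the block average of $\psi(W_t)$ by more than $\eta$.* Fix the path, and let $n_x<2U$ be the visit counts in a block. Then $\sum_xn_x^2\le2U(w+1)$. For one block and one coordinate, Hoeffding's inequality bounds the probability by $2e^{-\eta^2w/U}\le2N^{-2}$. There are $dJ\le dN$ such pairs.

*(c) Some cut $A_{ijl}$ has the event of Lemma 3.* There are at most $2\nu b^m\le2N^2$ cuts. By the choice of $J$, each contributes at most $2N^{-3}$.

**Step 5: The error.** Let

$$\Omega=\max_i\max_{0\le t,t'\le T}|u_i(W_t)-u_i(W_{t'})|.$$

Lemma 2 gives $\mathbb E\Omega^2\le100\nu T/L$. Let $j^*$ be the largest $j\in\{1,\dots,m\}$ with $\Omega<b^{-j-1}$, or 0 if there is none. Then

$$\Omega\le b^{-j^*}\le b^{-m}+b^2\Omega. \tag{12}$$

Assume that none of (a)–(c) occurs. For $1\le j\le j^*$, the function $b^ju_i$ varies by less than $1/b$ along the path. The path therefore misses $H_0$ or $H_1$ for every cut $A_{ijl}$, and each such cut splits fewer than $\gamma J$ blocks. Moreover, $A_{ijl}$ can split a block only if

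$$\min_tb^ju_i(W_t)<l<\max_tb^ju_i(W_t)+1/b.$$

This interval has length less than 1, so at most one $l$ qualifies for each pair $(i,j)$. In total, fewer than $\nu m\gamma J=J/2$ blocks are split by a cut of depth at most $j^*$.

On each remaining block, the first $j^*$ digit vectors are constant. By convexity, the block average of $\psi$ lies in the corresponding cube of depth $j^*$. The empirical frequencies are within $\eta$ of that cube, and siblings are at least $3\eta$ apart. The first $j^*$ digits are therefore decoded correctly. By (11) and (12), the block estimate differs from $u_i(W_0)$ by at most

$$b^{-j^*}+\Omega+\sum_{j>j^*}b^{1-j}\le4b^{-j^*}.$$

More than half of the blocks obey this bound, so the median does too. On the exceptional events the error is at most 1. Since $W_0=X_0$,

$$\mathbb E\max_i\big(u_i(X_0)-\hat u_i\big)^2\le32b^{-2m}+3200\,b^4\nu\,\frac TL+\frac CN.$$

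Substituting (10) proves the proposition. ∎
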